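# On the Cost of Characterizing Strong Equivalence by Modular Translations into LP^MLN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shen, Zhang and Zhang proposed to study strong equivalence in other formalisms through modular, semantics-preserving translations into LP^MLN, and asked whether new atoms affect this method. We show that they do, and we determine how many are needed for logic programs with ordered disjunction under the Pareto and inclusion criteria. We consider ground programs, use the soft stable model semantics of LP^MLN, and let unions keep repeated rules. Firstly, suppose that a modular translation of programs over $n$ atoms represents preferred models by most probable models and preserves the strong equivalence of ordinary answer set programs. We prove that it maps some one-rule program to a program with $2^{\Omega(n)}$ atoms. No complexity assumption is used. Secondly, for each alphabet of $n$ atoms we construct such a translation, of size $2^{O(n)}$ per rule, that characterizes strong equivalence under the given criterion exactly. Finally, for ProbLog with several probabilistic facts for one atom, we show that no modular translation preserves both probabilities and strong equivalence, however many atoms it adds.

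## 1. Introduction

LP^MLN [LW16] extends Answer Set Programming (ASP) with weighted rules. Its strong equivalence was characterized by Lee and Luo [LL19] and by Wang, Shen, Zhang and Zhang [WSZZ21]. The latter paper also proposes LP^MLN as a common setting for other formalisms: translate programs rule by rule, preserving their semantics, and compare the translations. The method is carried out for weak constraints, and for logic programs with ordered disjunction (LPOD) under the candidate and penalty-sum semantics. Neither translation uses a new atom.

The reach of the method is left open in [WSZZ21, Sections 6.2, 6.3 and 8]. The authors remark that the other preference criteria of LPOD would require new notions, ask whether new atoms make a difference, and suggest ProbLog as a further application. In this paper, we obtain three results on these questions. They concern ground programs and the soft stable model semantics, with unions that keep repeated rules.

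Firstly, we prove a lower bound for the Pareto and inclusion criteria (Theorem 3.9). Consider a modular translation over $n$ atoms whose most probable models project to the preferred models, and which maps strongly equivalent ASP programs to strongly equivalent LP^MLN programs. Then the translation of some single rule has $2^{\Omega(n)}$ atoms. The translation may depend on the alphabet, use arbitrary real weights, and include a background program. It need not be computable.

Secondly, we show that $2^{O(n)}$ atoms suffice, for each fixed alphabet, to characterize strong equivalence under either criterion exactly (Theorem 4.3). Hence new atoms strictly extend the method, but for these two criteria they do so only at exponential cost.

Thirdly, we show that no number of new atoms is enough for ProbLog, if an atom may have several probabilistic facts (Theorem 5.1).

Several earlier works are close to ours. Faber, Tompits and Woltran [FTW08] characterized strong equivalence for LPOD, including the preferential notions. Cabalar [Cab11] and Wang et al. [WZX+18] gave modular translations that capture candidate models. Charalambidis, Nomikos and Rondogiannis [CNR22] characterized strong equivalence in a four-valued logic, for a different semantics of preference. Lee and Yang [LY18] translated all four standard criteria into ASP with weak constraints. Their predicates have one argument for each ordered rule, so the translation is not modular in the present sense.

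On the negative side, Brewka [Bre02] observed that LPOD cannot be reduced to disjunctive ASP over the same atoms, since its answer sets need not be subset-minimal. That argument applies neither to LP^MLN nor to translations with new atoms. The systematic study of polynomial, faithful and modular translations is due to Janhunen [Jan06]. We know of no earlier superpolynomial lower bound for the translations considered here.

## 2. Preliminaries

In this section, we review LP^MLN and LPOD, following [WSZZ21]. All programs are finite and ground. An *interpretation* is a consistent set of literals, and an *SE-interpretation* is a pair $(X,Y)$ of interpretations with $X\subseteq Y$. The pair is an *SE-model* of an ASP program $P$ if $Y\models P$ and $X$ satisfies the Gelfond–Lifschitz reduct $P^Y$. Two ASP programs are strongly equivalent iff they have the same SE-models [LPV01, Tur01].

Programs are multisets, and $\cup$ adds multiplicities. This reading is implicit in [WSZZ21]. With set union, Theorem 2.1 below would fail for the programs $\{1:{\leftarrow a},\ 1:{\leftarrow \mathit{not}\ a}\}$ and $\emptyset$ in the context $\{1:{\leftarrow a},\ 0:a\}$.

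### 2.1. LP^MLN

An LP^MLN program $\Pi$ consists of ASP rules that are either *hard* or carry a real weight (*soft*). A *model* of $\Pi$ is an interpretation that satisfies its hard rules. By $w(\Pi,Y)$ we denote the total weight of the soft rules that $Y$ satisfies.

The set $SE(\Pi)$ consists of the SE-interpretations $(X,Y)$ such that $Y$ is a model of $\Pi$ and $(X,Y)$ is an SE-model of the unweighted rules of $\Pi$ that $Y$ satisfies. A model $Y$ is *stable* if $(X,Y)\notin SE(\Pi)$ for all $X\subsetneq Y$. A stable model has probability proportional to $\exp w(\Pi,Y)$. This is the soft stable model semantics, which [WSZZ21] uses for its translations.

Two programs are *sp-strongly equivalent*, written $\Pi\equiv_{s,sp}\Pi'$, if they have the same stable models with the same probabilities after any program is added to both.

**Theorem 2.1** ([WSZZ21, Section 4.1]). *$\Pi\equiv_{s,sp}\Pi'$ iff $SE(\Pi)=SE(\Pi')$ and $w(\Pi,Y)-w(\Pi',Y)$ is the same for all models $Y$ of $\Pi$.*

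We also use three immediate consequences of the definitions.

- **(L1)** $SE(\Pi\cup\Pi')=SE(\Pi)\cap SE(\Pi')$ and $w(\Pi\cup\Pi',Y)=w(\Pi,Y)+w(\Pi',Y)$.
- **(L2)** Membership in $SE(\Pi)$ depends only on the atoms that occur in $\Pi$. Hence stable models of $\Pi$ mention only these atoms.
- **(L3)** If $SE(\Pi')\subseteq SE(\Pi)$, then a stable model of $\Pi$ that is a model of $\Pi'$ is stable for $\Pi'$.

### 2.2. LPOD

An LPOD program $P$ consists of ASP rules and *ordered rules* $h_1\times\dots\times h_m\leftarrow \mathit{body}$, where the $h_j$ are distinct literals. The $j$-th *option* of an ordered rule $r$ is
$$h_j\leftarrow \mathit{body},\ \mathit{not}\ h_1,\dots,\mathit{not}\ h_{j-1}.$$
The degree $\deg(r,Y)$ is $1$ if $Y$ falsifies the body. Otherwise it is the least $j$ with $h_j\in Y$, or $m$ if there is none.

Let $SP(P,Y)$ be obtained by replacing each ordered rule $r$ with its option number $\deg(r,Y)$. Then $Y$ is a *model* of $P$ if it satisfies $SP(P,Y)$, and a *candidate* if it is a stable model of $SP(P,Y)$ [FTW08]. By $SE^\times(P)$ we denote the set of pairs $(X,Y)$ that are SE-models of $SP(P,Y)$.

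Let $Y^l(P)$ be the collection of ordered rules of $P$ that have degree $l$ in $Y$. Candidates are compared as follows.

- **Pareto:** $Y>^pZ$ if $\deg(r,Y)\le\deg(r,Z)$ for all ordered rules $r$, with at least one strict inequality.
- **Inclusion:** $Y>^iZ$ if, for some $l$, we have $Z^l(P)\subsetneq Y^l(P)$ and $Y^j(P)=Z^j(P)$ for all $j<l$.

From now on, $pr\in\{p,i\}$. A candidate $Z$ is *$pr$-preferred* if no candidate $Y$ satisfies $Y>^{pr}Z$. We write $P\equiv^{pr}Q$ if $P\cup R$ and $Q\cup R$ have the same $pr$-preferred candidates for every LPOD program $R$, over any atoms.

We call a program *simple* if it has no classical negation, no $\vee$ and no repeated rule, and each of its ordered rules has two options. The two criteria coincide on simple programs.

## 3. A Lower Bound for the Pareto and Inclusion Criteria

In this section, we first define the translations under study. Then we prove a combinatorial lemma, use it to construct a family of programs, and show that no small translation handles the whole family.

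### 3.1. Concepts

Fix an alphabet $\mathcal A$ of $n$ atoms.

**Definition 3.1** (modular translation). A *modular translation* $\tau$ consists of an LP^MLN program $\tau_0$, the *background*, and an LP^MLN program $\tau_r$ for each source rule $r$ over $\mathcal A$. These programs may use new atoms. We put
$$\tau(P)=\tau_0\cup\bigcup_{r\in P}\tau_r .$$
The *width* of $\tau$ is the largest number of atoms in a program $\tau(\{r\})$.

Modularity in the sense of [WSZZ21] is the case $\tau_0=\emptyset$.

**Definition 3.2.** A modular translation $\tau$ of LPOD programs over $\mathcal A$ is

- *$pr$-faithful* if, for every $P$, the restrictions to $\mathcal A$ of the most probable stable models of $\tau(P)$ are exactly the $pr$-preferred candidates of $P$;
- *conservative* if $\tau(P)\equiv_{s,sp}\tau(Q)$ whenever $P$ and $Q$ are strongly equivalent ASP programs;
- *$pr$-exact* if it is $pr$-faithful, and $P\equiv^{pr}Q$ holds iff $\tau(P)\equiv_{s,sp}\tau(Q)$.

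Exchanging strongly equivalent ASP programs changes neither candidates nor degrees. Hence every exact translation is conservative.

**Example 3.3.** The translation $\tau^\times$ of [WZX+18, WSZZ21] makes ASP rules hard, gives each option weight $1$, and adds a hard constraint for each ordered rule. It is modular and conservative, has width at most $n$, and selects the candidates with the least sum of degrees. It is not $p$-faithful. The program $\{a\times b,\ a\times c,\ b\times a,\ {\leftarrow a,b}\}$ has the candidates $\{a\}$ and $\{b,c\}$, with degrees $(1,1,2)$ and $(2,2,1)$. Both are Pareto-preferred, but only the first is most probable.

The idea of the lower bound is as follows. In a conservative translation of small width, a model of some suitably chosen rules also satisfies the translations of many rules that are absent. If adding one of these rules removes a preferred candidate, the translation can respond only by raising the optimal weight. We show that the optimum cannot rise often enough.

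Throughout this section, $k$ is a sufficiently large integer, and
$$N=2^k,\qquad \varepsilon=N^{-1/200},\qquad d=1200 .$$

### 3.2. Local Predicates on Subcubes

A *subcube* of $\{0,1\}^k$ is obtained by fixing some coordinates. We identify a point $z$ with the subcube $\{z\}$. The next proof fixes the variables that are read often, a device familiar from lower bounds for local sampling [Vio12].

**Lemma 3.4.** *Consider finitely many variables with five values each. For every subcube $T$, let $\varphi_T$ be a predicate that depends on a set $V_T$ of at most $1/\varepsilon$ variables. Suppose that $\varphi_T$ implies $\varphi_z$ whenever $z\in T$. Then there is a set $\mathcal T$ of at most $N$ subcubes such that*

1. *the union of $\mathcal T$ has at most $N/2$ points; and*
2. *an assignment that satisfies $\varphi_T$ for all $T\in\mathcal T$ falsifies $\varphi_z$ for at most $\varepsilon N$ points $z$.*

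*Proof.* Choose $z\in\{0,1\}^k$ uniformly. Obtain $T$ from $z$ by freeing each coordinate independently with probability $1/2$. Given $T$, the point $z$ is uniform in $T$. Let $z'$ be a second uniform point of $T$, independent of $z$ given $T$.

**Step 1.** For a variable $v$, put
$$B_v=\{y\in\{0,1\}^k: v\in V_y\},\qquad a_v=\Pr[v\in V_T],\qquad b_v=|B_v|/N .$$
Both $\sum_v a_v$ and $\sum_v b_v$ are at most $1/\varepsilon$.

Given $z$, the coordinates of $z'$ agree with those of $z$ independently with probability $3/4$. Hence $\sum_y\Pr[z'=y\mid z]^2=(5/8)^k$, and the Cauchy–Schwarz inequality gives
$$\Pr[z'\in B_v\mid z]\le\big(b_v(5/4)^k\big)^{1/2}.$$
A second application, now over $T$, gives
$$\Pr[v\in V_T\cap V_z]\le\big(a_v\Pr[z,z'\in B_v]\big)^{1/2}\le (a_vb_v)^{1/2}\big(b_v(5/4)^k\big)^{1/4}.$$

Call $v$ *heavy* if $b_v>(4/5)^k\varepsilon^8/16$, and *light* otherwise. The number $h$ of heavy variables is at most $16\varepsilon^{-9}(5/4)^k$. Summing over the light variables, we obtain
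$$\Pr[V_T\cap V_z\text{ contains a light variable}]\le\frac{\varepsilon^2}{2}\sum_v(a_vb_v)^{1/2}\le\frac\varepsilon2. \tag{1}$$

**Step 2.** Let $\eta$ be an assignment to the heavy variables. Say that $\eta$ *allows* $T$ if some extension of $\eta$ satisfies $\varphi_T$. Call $\eta$ *bad* if some extension $\sigma$ of $\eta$ falsifies $\varphi_z$ for more than $\varepsilon N$ points $z$.

Fix a bad $\eta$ and such a $\sigma$. Suppose that $\eta$ allows $T$, that $z\in T$, and that all variables of $V_T\cap V_z$ are heavy. Then we can change $\sigma$ on the light variables of $V_T$ so that $\varphi_T$, and hence $\varphi_z$, becomes true. The change does not touch $V_z$, so $\sigma$ already satisfies $\varphi_z$. By (1), it follows that
$$\Pr[\eta\text{ does not allow }T]\ge\varepsilon-\varepsilon/2=\varepsilon/2 .$$

**Step 3.** Let $\mathcal T$ consist of $m=\lceil(2/\varepsilon)\ln(4\cdot5^h)\rceil$ independent samples of $T$. The probability that some bad $\eta$ allows all of them is at most $5^he^{-\varepsilon m/2}\le1/4$. Outside this event, item 2 holds.

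Moreover, $m=O(\varepsilon^{-10}(5/4)^k)=O(1.3^k)$, so $m\le N$. The expected fraction of points covered by $\mathcal T$ is at most $m(3/4)^k$, which tends to $0$. By Markov's inequality, item 1 fails with probability at most $1/4$. Hence some outcome satisfies both items. ∎

### 3.3. Constructing the Programs

Let $P_0$ be the following simple program, which has $(2d+6)k+4$ atoms:
$$\begin{aligned}
&t.\qquad \mathit{on}\times\mathit{off}.\qquad \leftarrow \mathit{on},\ \mathit{not}\ g.\\
&u_{i,0}\times u_{i,1}.\qquad u_{i,1}\times u_{i,0}.\qquad \leftarrow u_{i,0},u_{i,1}. &&(1\le i\le3k)\\
&x_{j,i,c}\leftarrow \mathit{on},\ \mathit{not}\ x_{j,i,1-c}. &&(1\le j\le d,\ 1\le i\le k,\ c\in\{0,1\})
\end{aligned}$$

For the rest of this section, suppose that $\mathcal A$ contains these atoms. Suppose also that $\tau$ is modular, is $pr$-faithful and conservative on simple programs, and has **width at most $1/\varepsilon$**. We will derive a contradiction.

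An SE-interpretation *accepts* a source rule $r$ if it belongs to $SE(\tau(\{r\}))$, and *rejects* $r$ otherwise. By (L1), for nonempty $P$, the set $SE(\tau(P))$ consists of the pairs that accept every rule of $P$. A *$g$-rule* is a rule $g\leftarrow S$, where $S$ is a set of atoms other than $g$ and $t$.

**Lemma 3.5.** *Let $r=(g\leftarrow S)$ be a $g$-rule.*

1. *A pair that accepts $r$ accepts every $g$-rule $g\leftarrow S'$ with $S\subseteq S'$.*
2. *$w(\tau_r,Y)$ is the same for all models $Y$ of $\tau(\{t,r\})$.*

*Proof.* For item 1, let $r'=(g\leftarrow S')$ differ from $r$. The programs $\{r\}$ and $\{r,r'\}$ are strongly equivalent. By conservativity and Theorem 2.1,
$$SE(\tau(\{r\}))=SE(\tau(\{r,r'\}))\subseteq SE(\tau(\{r'\})).$$

For item 2, let $r'=(g\leftarrow S,t)$. The programs $\{t,r\}$, $\{t,r'\}$ and $\{t,r,r'\}$ are strongly equivalent, so their translations have the same models. On these models, the weights of the last two translations differ by a constant. This difference is $w(\tau_r,Y)$. ∎

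For $j\le d$ and a subcube $T$, let $X_j(T)$ be the set of atoms $x_{j,i,c}$ such that $T$ fixes coordinate $i$ to $c$. Define
$$q_{j,T}=\big(g\leftarrow \mathit{on},X_j(T)\big).$$

An SE-interpretation $(X,Y)$ gives each atom $a$ one of five states, independently of the other atoms: $a\in X$, $a\in Y\setminus X$, $\neg a\in X$, $\neg a\in Y\setminus X$, or none of these. By (L2) and Lemma 3.5(1), for each $j$ the predicates "the pair accepts $q_{j,T}$" satisfy the hypotheses of Lemma 3.4. Let $\mathcal T_j$ be the resulting set of subcubes, and let $\Omega_j$ be the set of points that it leaves uncovered. Put
$$P_1=P_0\cup\{\,q_{j,T},\ \ {\leftarrow \mathit{on},X_j(T)}\ :\ j\le d,\ T\in\mathcal T_j\,\}.$$
Each added $g$-rule is blocked by a constraint with the same body, so it produces no candidate. Its purpose is to make Lemma 3.4(2) applicable.

Next we choose further rules that may be added to $P_1$. An *index* is a pair $e=(b,i)$ with $b\in\{0,1\}^{3k}$ and $1\le i\le N^2$. We call $b$ the *block* of $e$. Thus there are $N^3$ blocks and $N^5$ indices. A *box* is a product $D_1\times\dots\times D_d$ of subsets of $\{0,1\}^k$, each of size at most $\varepsilon N$.

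We assign to each index a tuple $\mathbf z_e\in\Omega_1\times\dots\times\Omega_d$ so that
$$\text{every box contains }\mathbf z_e\text{ for at most }dN\text{ indices }e. \tag{2}$$
To see that this is possible, choose the tuples uniformly and independently. A tuple lies in a given box with probability at most $(2\varepsilon)^d=2^dN^{-6}$. So that box violates (2) with probability at most
$$(N^5\cdot2^dN^{-6})^{dN+1}\le2^{-dN-1}.$$
There are at most $2^{dN}$ boxes, so some choice satisfies (2).

Let $U(b)=\{u_{i,b_i}:i\le3k\}$. For an index $e$ in block $b$, with $\mathbf z_e=(z_1,\dots,z_d)$, define
$$r_e=\big(g\leftarrow \mathit{on},U(b),X_1(z_1),\dots,X_d(z_d)\big).$$
For a set $E$ of indices, put $P_E=P_1\cup\{r_e:e\in E\}$. We call $E$ a *selection* if it has at most one index in each block. In that case $P_E$ is simple.

**Lemma 3.6.** *Let $E$ be a selection. Then $P_E$ has a preferred candidate. The interpretation $A_b=\{t,\mathit{off}\}\cup U(b)$ is a preferred candidate iff $E$ has no index in block $b$.*

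*Proof.* A candidate contains $t$, exactly one of $\mathit{on}$ and $\mathit{off}$, and exactly one set $U(b)$. The candidates containing $\mathit{off}$ are the sets $A_b$.

A candidate containing $\mathit{on}$ contains exactly one atom of each pair $x_{j,i,0},x_{j,i,1}$, and it must derive $g$. The rules $q_{j,T}$ of $P_1$ are blocked, while each $\mathbf z_e$ avoids all the blocking constraints. Hence these candidates are exactly the sets $\{t,g\}\cup\mathit{body}(r_e)$ with $e\in E$.

Candidates with different sets $U(b)$ are incomparable, since each has the smaller degree on one of the rules for some pair $u_{i,0},u_{i,1}$. Among candidates with the same $U(b)$, only the degree of $\mathit{on}\times\mathit{off}$ varies. Both claims follow. ∎

**Lemma 3.7.**

1. *Every pair in $SE(\tau(P_1))$ rejects $r_e$ for at most $dN$ indices $e$.*
2. *Let $\mathcal Y$ be the set of all stable models of the programs $\tau(P_E)$, where $E$ ranges over all sets of indices. Then $|\mathcal Y|\le2^{N^2-2}$.*

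*Proof.* **Part 1.** For $\sigma\in SE(\tau(P_1))$, let $D_j(\sigma)$ be the set of points $z$ such that $\sigma$ rejects $q_{j,z}$. By the choice of $\mathcal T_j$, the product $D(\sigma)$ of these sets is a box. If $\mathbf z_e=(z_1,\dots,z_d)$ lies outside $D(\sigma)$, then $\sigma$ accepts some $q_{j,z_j}$. By Lemma 3.5(1), it then accepts $r_e$. The claim follows from (2).

**Part 2.** Let $Y$ be a stable model of $\tau(P_E)$, and let $D=D((Y,Y))$. For each $e\in E$ with $\mathbf z_e\notin D$, replace $r_e$ with a rule $q_{j,z_j}$ that $(Y,Y)$ accepts. By Lemma 3.5(1), this can only shrink the set $SE$ of the translation, and $Y$ remains a model. By (L3), $Y$ remains stable.

By (L2), $Y$ therefore mentions only atoms from the translations of

- the rules of $P_1$, of which there are at most $3dN$;
- the $dN$ rules $q_{j,z}$; and
- the at most $dN$ rules $r_e$ with $\mathbf z_e\in D$.

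This set of atoms depends only on $D$ and has at most $5dN/\varepsilon$ elements. Hence
$$|\mathcal Y|\le2^{dN}\,3^{5dN/\varepsilon}\le2^{N^2-2}.\qquad∎$$

### 3.4. Bounding the Width

A *random selection* contains one index $e_b$ from each block $b$, chosen uniformly and independently. The next lemma shows that few of its rules are needed to keep any given model stable. The proof uses the standard bounded search tree for hitting sets.

**Lemma 3.8.** *With probability at least $3/4$, a random selection $E$ has the following property. For every stable model $Y$ of $\tau(P_E)$, there are at most $N^2$ indices $e\in E$ such that $Y$ is not stable for $\tau(P_{E\setminus\{e\}})$.*

*Proof.* For each $Y\in\mathcal Y$ we build a tree, independently of $E$. Its nodes are labelled with sets of indices, and its root is labelled $\emptyset$. A node $S$ is *final* if there is no $X\subsetneq Y$ with $(X,Y)\in SE(\tau(P_S))$. Otherwise we fix one such $X$, and give $S$ a child $S\cup\{e\}$ for each $e$ such that $(X,Y)$ rejects $r_e$.

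Such an $e$ is not in $S$, and by Lemma 3.7(1) there are at most $dN$ children. So there are at most $(dN)^L$ nodes at depth $L=N^2$, and each has $L$ elements. Each of them is contained in $E$ with probability at most $N^{-2L}$. By Lemma 3.7(2), the probability that $E$ contains a node of depth $L$ from any of the trees is at most
$$2^{L-2}(d/N)^L\le1/4 .$$

Suppose that $E$ contains no such node, and let $Y$ be stable for $\tau(P_E)$. At a non-final node $S\subseteq E$ of the tree of $Y$, the chosen pair $(X,Y)$ must reject $r_e$ for some $e\in E$, because $Y$ is stable. Thus $S$ has a child contained in $E$. Descending from the root, we reach a final node $S\subseteq E$ with $|S|<L$. For every $e\in E\setminus S$, we have $S\subseteq E\setminus\{e\}\subseteq E$, so $Y$ is stable for $\tau(P_{E\setminus\{e\}})$. ∎

**Theorem 3.9.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and for $pr\in\{p,i\}$. Every modular translation over $n$ atoms that is $pr$-faithful and conservative on simple programs has width at least $2^{cn}$.*

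*Proof.* Let $k=\lfloor(n-4)/(2d+6)\rfloor$, and suppose that the width is at most $1/\varepsilon=2^{k/200}$. Then the preceding lemmas apply.

Put $\omega(Y)=w(\tau(P_1),Y)$, and let $E$ be a selection. By (L1) and Lemma 3.5(2), the difference $w(\tau(P_E),Y)-\omega(Y)$ is constant on the models of $\tau(P_E)$. Hence the most probable stable models of $\tau(P_E)$ are the stable models that maximize $\omega$. Let $\lambda(E)$ be this maximum. It exists by Lemma 3.6 and faithfulness.

Now let $E$ be a random selection, and let $G$ be the number of blocks $b$ with
$$\lambda(E\setminus\{e_b\})<\lambda(E). \tag{3}$$

**Part 1.** Let $Y$ be a most probable stable model of $\tau(P_E)$. If $Y$ is still stable after $r_{e_b}$ is removed, then (3) fails for $b$. By Lemma 3.8, we have $G\le N^2$ with probability at least $3/4$. Since $G\le N^3$ always holds,
$$\mathbb E[G]\le N^2+N^3/4 .$$

**Part 2.** Fix a block $b$, and condition on $E'=E\setminus\{e_b\}$. By Lemma 3.6, $A_b$ is preferred for $P_{E'}$. By faithfulness, some most probable stable model $Y$ of $\tau(P_{E'})$ restricts to $A_b$. Fix such a $Y$, depending only on $E'$.

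The index $e_b$ is still uniform among $N^2$ choices. By Lemma 3.7(1), the pair $(Y,Y)$ accepts $r_{e_b}$ with probability at least $1-d/N\ge1/2$. In that case $Y$ is stable for $\tau(P_E)$, by (L3). But $A_b$ is not preferred for $P_E$, so $Y$ is not most probable there. This means that $\lambda(E)>\omega(Y)=\lambda(E')$. Summing over the blocks gives
$$\mathbb E[G]\ge N^3/2 .$$

The two estimates contradict each other for $N>4$. Hence the width exceeds $2^{k/200}$, and $c=10^{-6}$ suffices. ∎

## 4. An Exact Translation of Exponential Size

In this section, we show that exact translations do exist. We first describe $\equiv^{pr}$ by a set of features that can be collected rule by rule. Then we translate each rule into its features.

### 4.1. Characterizing Preferential Strong Equivalence

Characterizations of $\equiv^p$ and $\equiv^i$ are due to Faber, Tompits and Woltran [FTW08]. We need a form that commutes with unions, and we prove it directly.

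Let $X,Y,Z$ range over the interpretations over $\mathcal A$. Let the level $l$ range over $\{1\}$ for the Pareto criterion, and over $\{1,\dots,2n\}$ for the inclusion criterion. No degree exceeds $2n$.

**Definition 4.1** (features). For a rule $r$, the set $F(r)$ contains the following new atoms.

- It contains $\mathit{cm}_{X,Y}$ if $X\subseteq Y$ and $(X,Y)\notin SE^\times(\{r\})$.
- It contains $\mathit{adv}^l_{Y,Z}$ if $Y$ or $Z$ is not a model of $r$.
- If $r$ is ordered and $pr=p$, it contains $\mathit{adv}^1_{Y,Z}$ whenever $\deg(r,Y)<\deg(r,Z)$.
- If $r$ is ordered and $pr=i$, it contains $\mathit{adv}^l_{Y,Z}$ whenever the two degrees differ and at least one of $\deg(r,Y)\le l$ and $\deg(r,Z)<l$ holds.

$F(P)$ is the set of all atoms that belong to some $F(r)$ with $r\in P$.

**Lemma 4.2.** *Let $P$ and $Q$ be programs over $\mathcal A$.*

1. *For candidates $Y,Z$ of $P$, we have $Y>^{pr}Z$ iff there is an $l$ with $\mathit{adv}^l_{Y,Z}\in F(P)$ and $\mathit{adv}^l_{Z,Y}\notin F(P)$.*
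2. *$P\equiv^{pr}Q$ iff $F(P)=F(Q)$.*

*Proof.* Item 1 is immediate for Pareto. For inclusion, $\mathit{adv}^l_{Z,Y}\notin F(P)$ says that every rule with different degrees has $\deg(r,Y)\ge l$ and $\deg(r,Z)>l$. Equivalently, $Y^j(P)=Z^j(P)$ for $j<l$, and $Z^l(P)\subseteq Y^l(P)$. Given this, $\mathit{adv}^l_{Y,Z}\in F(P)$ says that the last inclusion is strict.

For the if direction of item 2, note that $F(P)$ determines the features of $P$ over any larger alphabet. Indeed, interpretations can be restricted to $\mathcal A$, and levels above $2n$ behave like level $2n$. Hence $P\cup R$ and $Q\cup R$ have the same features for every $R$. The $\mathit{cm}$ features determine the candidates, and item 1 determines the preferred ones.

For the only-if direction, suppose that $F(P)\ne F(Q)$.

**Case 1.** The $\mathit{cm}$ features differ, say $(X,Y)\in SE^\times(P)\setminus SE^\times(Q)$. We use the contexts of [LPV01]. If $Y$ is not a model of $Q$, add the literals of $Y$ as facts. Otherwise add the literals of $X$ as facts, together with all rules $y\leftarrow y'$ for $y,y'\in Y\setminus X$. In both cases $Y$ is a candidate of exactly one of the extended programs. After adding constraints that exclude all other interpretations over $\mathcal A$, it is preferred for exactly one of them.

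**Case 2.** The $\mathit{cm}$ features agree, so $P$ and $Q$ have the same models. Choose a differing feature of least level, say $\mathit{adv}^l_{Z,Y}\in F(Q)\setminus F(P)$. Then $Y$ and $Z$ are distinct models of both programs.

Let $j<l$. A rule with the feature $\mathit{adv}^j_{Y,Z}$ also has the feature $\mathit{adv}^l_{Z,Y}$. So $\mathit{adv}^j_{Y,Z}$ is absent from $F(P)$, and by the choice of $l$ it is absent from $F(Q)$.

Take new atoms $a_1,\dots,a_{l+1}$, and let $R$ be the following program, where $y$ ranges over the literals over $\mathcal A$:
$$\begin{aligned}
&a_1\times\dots\times a_{l+1}.\qquad \leftarrow a_l,a_{l+1}.\qquad \leftarrow a_j.\quad(j<l)\\
&y\leftarrow a_l.\quad(y\in Y)\qquad\quad\ \leftarrow a_l,y.\quad(y\notin Y)\\
&y\leftarrow a_{l+1}.\quad(y\in Z)\qquad \leftarrow a_{l+1},y.\quad(y\notin Z)
\end{aligned}$$
Both $P\cup R$ and $Q\cup R$ have exactly the candidates $Y'=Y\cup\{a_l\}$ and $Z'=Z\cup\{a_{l+1}\}$. The new ordered rule has degree $l$ in $Y'$ and degree $l+1$ in $Z'$.

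By item 1, level $l$ gives $Y'>^{pr}Z'$ in $P\cup R$. In $Q\cup R$, the feature $\mathit{adv}^j_{Y',Z'}$ is absent at all levels $j<l$, and $\mathit{adv}^j_{Z',Y'}$ is present at all levels $j\ge l$. Hence $Z'$ is preferred for $Q\cup R$ but not for $P\cup R$. ∎

### 4.2. The Translation

All rules of the translation are hard. The program $\tau_r$ consists of the atoms of $F(r)$ as facts. The background $\tau_0$ consists of all instances of the following rules:
$$\begin{aligned}
\mathit{out}_Y&\leftarrow \mathit{cm}_{Y,Y}.\\
\mathit{out}_Y&\leftarrow \mathit{not}\ \mathit{cm}_{X,Y}. &&(X\subsetneq Y)\\
\mathit{dom}_Z&\leftarrow \mathit{adv}^l_{Y,Z},\ \mathit{not}\ \mathit{adv}^l_{Z,Y},\ \mathit{not}\ \mathit{out}_Y.\\
\mathit{sel}_Y&\leftarrow \mathit{not}\ \mathit{out}_Y,\ \mathit{not}\ \mathit{dom}_Y,\ \{\mathit{not}\ \mathit{sel}_Z: Z\ne Y\}.\\
&\leftarrow \{\mathit{not}\ \mathit{sel}_Z:\text{all }Z\}.\\
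y&\leftarrow \mathit{sel}_Y. &&(y\in Y)
\end{aligned}$$

**Theorem 4.3.** *For every alphabet of $n$ atoms and $pr\in\{p,i\}$, this translation is $pr$-exact. It has width $O(n9^n)$, and every $\tau(\{r\})$ has size $2^{O(n)}$.*

*Proof.* There are $3^n$ interpretations over $\mathcal A$, which gives the size bounds.

The facts and the first three rule schemes form a stratified program. It derives $\mathit{out}_Y$ iff $Y$ is not a candidate. For a candidate $Z$, it derives $\mathit{dom}_Z$ iff $Z$ is not preferred, by Lemma 4.2(1). The remaining rules select any one preferred candidate and derive its literals. All stable models are equally probable, so the translation is faithful.

If $P\equiv^{pr}Q$, then $F(P)=F(Q)$ by Lemma 4.2(2). The translations then consist of the same hard rules up to repetition, so they are sp-strongly equivalent.

Otherwise, by symmetry, some feature belongs to $F(Q)\setminus F(P)$. Consider the interpretation consisting of $F(P)$, all atoms $\mathit{out}_Y$ and $\mathit{dom}_Y$, and $\mathit{sel}_\emptyset$. It is a model of $\tau(P)$ but not of $\tau(Q)$. By Theorem 2.1, the translations are not sp-strongly equivalent. ∎

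### 4.3. Discussion

Theorems 3.9 and 4.3 together answer the question of [WSZZ21] about new atoms.

**Corollary 4.4.** *For $pr\in\{p,i\}$, the least width of a $pr$-exact modular translation over $n$ atoms is $2^{\Theta(n)}$. In particular, for large $n$, such translations exist and all of them use new atoms.*

The background in Theorem 4.3 is only a convenience. Its rules are hard, so it can be copied into every $\tau_r$ without affecting the translation of any nonempty program up to sp-strong equivalence.

The exponential cost does not come from the difficulty of deciding equivalence. By Lemma 4.2(2), a single feature witnesses non-equivalence, so $\equiv^{pr}$ is in co-NP, just as sp-strong equivalence is. The cost depends on the criterion: on simple programs, $\tau^\times$ handles the penalty-sum criterion conservatively and without any new atom.

## 5. Relating to ProbLog

In this section, we give a formalism for which new atoms do not help at all. In ProbLog [DKT07], each labelled clause $p::c$ is present independently with probability $p$. For $m\ge1$, let $f_m$ be the probabilistic fact $(1-2^{-m})::a$.

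The programs $\{f_1,f_m\}$ and $\{f_{m+1}\}$ supply the fact $a$ with the same probability. Hence they can be exchanged in any program without changing the probability of any query, that is, they are strongly equivalent. Definition 3.1 applies to ProbLog as it stands, and we impose no bound on the width.

**Theorem 5.1.** *No modular translation $\tau$ satisfies both of the following conditions.*

1. *For all $m\ge1$, the atom $a$ has probability $1-2^{-m}$ in $\tau(\{f_m\})$.*
2. *For all $m\ge2$, we have $\tau(\{f_1,f_m\})\equiv_{s,sp}\tau(\{f_{m+1}\})$.*

*Proof.* Suppose that $\tau$ satisfies both, and put $S_m=SE(\tau(\{f_m\}))$. By Theorem 2.1 and (L1), $S_{m+1}=S_1\cap S_m$ for $m\ge2$. So $S_m=S_1\cap S_2$ for all $m\ge3$, and the corresponding programs have one and the same finite set $\mathcal M$ of stable models.

For $Y\in\mathcal M$ and $m\ge3$, Theorem 2.1 also gives
$$w(\tau(\{f_{m+1}\}),Y)=w(\tau(\{f_m\}),Y)+w(\tau_{f_1},Y)+\gamma_m,$$
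where $\gamma_m$ does not depend on $Y$. Put $x_Y=\exp w(\tau_{f_1},Y)$. Then there are constants $c_Y>0$ such that, for each $m\ge3$, the probability of $Y$ in $\tau(\{f_m\})$ is proportional to $c_Yx_Y^m$. Condition 1 becomes
$$\sum_{Y\in\mathcal M,\ a\notin Y}c_Y(2x_Y)^m=\sum_{Y\in\mathcal M}c_Yx_Y^m\qquad(m\ge3).$$

The sequences $(x^m)_{m\ge3}$ for distinct $x>0$ are linearly independent. So each base has the same total coefficient on both sides. Adding over all bases gives
$$\sum_{Y\in\mathcal M,\ a\notin Y}c_Y=\sum_{Y\in\mathcal M}c_Y .$$
Since all $c_Y$ are positive, no stable model contains $a$. This contradicts condition 1. ∎

Positivity is the obstacle in this proof. The known multiplicative factorization of noisy-or uses a negative factor [DG03], which LP^MLN weights cannot supply. Giving each probabilistic fact its own auxiliary atom and applying the embedding of [LW16] satisfies condition 1, and must therefore violate condition 2.

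## 6. Conclusion and Future Work

We have studied how far the translation method of [WSZZ21] extends, for ground programs under the soft stable model semantics. For LPOD under the Pareto and inclusion criteria, exact modular translations over $n$ atoms exist, and their least width is $2^{\Theta(n)}$. The lower bound already holds for faithful translations that preserve only the strong equivalence of ordinary ASP programs. For ProbLog with several probabilistic facts for one atom, no modular translation preserves both probabilities and strong equivalence.

Three questions remain open. The constants in our two exponents are far apart. The lower bound does not cover the cardinality criterion, which agrees with penalty-sum on simple programs. Finally, our results do not decide whether the method applies to P-log, as [WSZZ21] expects.
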